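# The Value of a Traffic Forecast in Demand Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition.** A seller learning its demand curve must hold one price throughout each period and does not know how many customers the period will bring. We ask how much regret each arrival pattern makes unavoidable, and how much more is lost by not knowing the pattern.

**Methodology/results.** When demand depends linearly on $d$ unknown parameters, learning is governed by *trimmed traffic*, the number of past customers outside the $d-1$ busiest periods. On a fixed finite price set that admits ties, one ambiguity-set policy without a forecast is minimax optimal for every arrival pattern, up to logarithms. For linear demand on a price ladder of step $h$, we determine the minimax regret of every pattern, uniformly in $h$. With at most $M$ customers, not knowing the pattern multiplies regret by $\min\{1/h,M^{1/4}\}$ in the worst case. With continuous prices, one period of notice lowers this factor to $M^{1/8}$. Both factors are tight up to logarithms. For a seller guarding against rare losses, the worst-case factor in $d$ parameters is $2^{d+O(\log d)}$.

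**Managerial implications.** A traffic forecast matters little for demand learning when prices are coarse and the demand model is small. When prices can be set finely, no adaptive policy can replace it.

## 1. Introduction

We consider a seller that revises its price on a fixed calendar while learning how demand responds. Pakiman et al. (2020) introduced this problem with an unknown customer arrival pattern and identified its central risk. A price intended as a small experiment may end up being offered to most of the season's customers.

Their adaptive risk learning policy keeps a data-driven ambiguity set (DAS) within a finite list of demand curves. Its regret is bounded by a multiple of the traffic that arrives before the true curve is identified. That bound comes without a lower bound, so two questions remain. What is the least regret that a given arrival pattern allows? And can a seller achieve it without knowing the pattern?

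A seller with a forecast can experiment in quiet periods, and can experiment more when a surge is coming. Without a forecast, any experiment may coincide with the surge. We measure this disadvantage by a competitive ratio: the regret of a policy without a forecast, divided by the minimax regret of a seller who knows the pattern, on the pattern where this ratio is largest.

### 1.1. Contributions

1. **We characterize the regret of every arrival pattern.** Let $S_t$ be the traffic through period $t$, and let $W_t$ be the trimmed traffic before it. On a fixed finite price set that admits ties, the minimax regret is $\max_t S_t/\sqrt{W_t}$ up to logarithms. A single policy attains it without a forecast (Theorems 1 and 2).

2. **We determine the value of a forecast under linear demand.** We find the minimax regret for every pattern and every sufficiently small ladder step, including continuous prices (Theorem 3). We then find the optimal competitive ratios with no forecast and with one period of notice (Theorem 4). For continuous prices they are $M^{1/4}$ and $M^{1/8}$.

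3. **We determine the dependence on the number of parameters under value at risk.** Our upper bound contains a factor $2^d$. We prove that this factor is unavoidable, even for a seller who knows the traffic of every period and lacks only the date on which the season ends (Theorem 5).

### 1.2. Novelty and Related Literature

With one customer per period, parametric pricing has regret of order $\sqrt M$ (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). Cheung et al. (2017) and Simchi-Levi and Xu (2023) limit the number of price or action changes, but let the seller time them. We take the fixed calendar, the unknown pattern, the DAS and the value-at-risk criterion from Pakiman et al. (2020).

In batched bandits, a learner can divide each batch among several actions (Perchet et al. 2016, Gao et al. 2019). Our quantity $S_t/\sqrt{W_t}$ has the form of the lower bounds in that literature, with past traffic replaced by trimmed traffic. The closest work is Qiao and Wu (2026), where the environment chooses the batches. Their stochastic bandit policy also divides each batch among actions, and its gap-independent bound is tight on a family of patterns. For adversarial losses, they show that knowing the batches gives essentially no advantage. With stochastic demand and one price per period, we obtain bounds that match on every pattern, and we show that the advantage can be polynomial in $M$.

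Several of our tools are established. We use the confidence sets of Abbasi-Yadkori et al. (2011). Sampling the most uncertain plausible maximizer appears in Contal et al. (2013) and Li and Scarlett (2022). Liu et al. (2024) show that elimination gives guarantees in every round when rounds have equal size. Our second policy combines price perturbations (den Boer and Zwart 2014, Keskin and Zeevi 2014) with the least-loaded rule of Graham (1966). Lemma EC.4 builds on the trade-off between regret and information in Broder and Rusmevichientong (2012). The doubling behind Theorem 5 is that of Gaussian elimination with partial pivoting (Wilkinson 1961). The new step there is to force this doubling on every pricing policy.

### 1.3. Structure

Section 2 states the model. Section 3 presents trimmed traffic, the main policy and its optimality. Section 4 determines the value of a forecast, and Section 5 concludes. The proofs are in the electronic companion that follows the references.

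## 2. Constrained Dynamic Pricing with Demand Learning

In each period $t=1,\dots,T$, the seller posts a price $p_t$ from a compact set $\mathcal P\subset(0,1]$. Then $N_t\ge1$ customers arrive, and the seller observes $N_t$ and their average demand $\bar y_t$. We call $N=(N_1,\dots,N_T)$ the arrival pattern and write $S_t=N_1+\dots+N_t$. The seller knows a cap $M\ge S_T$.

Mean demand per customer is
$$\mu(p;\theta)=\mu_0(p)+\varphi(p)\cdot\theta .$$
The baseline $\mu_0$ and the features $\varphi:\mathcal P\to\mathbb R^d$ are known and continuous, with $d\ge2$ and $\|\varphi(p)\|_2\le d$. The true parameter $\theta^0$ lies in a known compact subset $\Theta$ of the unit ball. Expected revenue $r(p;\theta)=p\mu(p;\theta)$ lies in $[0,1]$.

This model covers linear and polynomial demand, and unrestricted demand on $d$ prices. It also covers any list of $d+1$ candidate curves with values in $[0,1]$, by taking $\Theta=\{0,e_1,\dots,e_d\}$.

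A customer's demand is its mean plus independent noise. The guarantees for our policies hold for any 1-sub-Gaussian noise. Lower bounds and minimax values refer to standard normal noise.

The gap of a price is $\Delta(p;\theta)=\max_{p'}r(p';\theta)-r(p;\theta)$, and the regret is $R=\sum_tN_t\Delta(p_t;\theta)$. We evaluate a possibly randomized policy $\pi$ by its worst-case expected regret or by its worst-case value at risk:
$$\mathrm{Reg}(\pi,N)=\sup_{\theta\in\Theta}\mathbb E_\theta R,\qquad \mathrm{Reg}_\delta(\pi,N)=\sup_{\theta\in\Theta}\inf\{x:\mathbb P_\theta(R>x)\le\delta\}.$$

We distinguish three levels of information.

- A *blind* policy uses only $M$ and past observations.
- A policy with *notice* also sees $N_t$ before choosing $p_t$.
- An *informed* policy knows the whole pattern $N$.

Let $V(N)$ be the infimum of $\mathrm{Reg}(\pi,N)$ over informed policies. The competitive ratios are
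$$\rho^0(M)=\inf_{\pi\text{ blind}}\ \sup_{N:\,S_T\le M}\frac{\mathrm{Reg}(\pi,N)}{V(N)},\qquad \rho^1(M)=\inf_{\pi\text{ with notice}}\ \sup_{N:\,S_T\le M}\frac{\mathrm{Reg}(\pi,N)}{V(N)}.$$
We define $V_\delta$, $\rho^0_\delta$ and $\rho^1_\delta$ in the same way from $\mathrm{Reg}_\delta$.

## 3. Trimmed Traffic Framework

We define trimmed traffic in §3.1, give a blind policy in §3.2, and state matching regret bounds in §3.3.

### 3.1. Adjusting Traffic for Sticky Prices

However busy a period is, it reveals only one linear function of $\theta^0$. Any $d-1$ periods therefore leave some direction unmeasured, and that direction must be learned from the other periods.

**Definition 1.** The *trimmed traffic* $W_t$ is one plus the sum of $N_1,\dots,N_{t-1}$ after the $d-1$ largest are deleted. In particular, $W_t=1$ for $t\le d$, and $W_t\le S_t$. The *difficulty* of a pattern is
$$\Psi(N)=\max_{t\le T}\frac{S_t}{\sqrt{W_t}}.$$

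For fixed $d$, a flat pattern has difficulty of order $S_T/T+\sqrt{S_T}$. A delayed hit with $N_t=\alpha^t$, $\alpha\ge2$ and $T>d$ has difficulty of order $\alpha^{d/2}\sqrt{S_T}$.

### 3.2. Algorithm

Write $\|x\|_G=\sqrt{x^\top Gx}$, and define
$$G_t=I+\sum_{s<t}N_s\varphi(p_s)\varphi(p_s)^\top,\qquad \hat\theta_t=G_t^{-1}\sum_{s<t}N_s\big(\bar y_s-\mu_0(p_s)\big)\varphi(p_s).$$
Given $\delta\in(0,1]$, let $\beta=1+\sqrt{2\ln(1/\delta)+d\ln(1+dM)}$. Our DAS starts at $\mathcal A_0=\Theta$ and evolves by
$$\mathcal A_t=\{\theta\in\mathcal A_{t-1}:\|\theta-\hat\theta_t\|_{G_t}\le\beta\}.$$
If it ever becomes empty, our policies post arbitrary prices.

> **Algorithm 1: Plausible-Price Probing.** In each period $t$:
> 1. Let $\mathcal P_t$ be the set of prices that are optimal for some $\theta\in\mathcal A_t$.
> 2. Post a price $p_t\in\mathcal P_t$ that maximizes $\|\varphi(p)\|_{G_t^{-1}}$.

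The first step limits the loss if the period turns out to be busy. The second ensures that such a period is also informative.

### 3.3. Theoretical Results

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\Delta(p_t;\theta^0)\le 2^{d+4}\beta\sqrt{\frac{\ln(1+dM)}{W_t}}\qquad\text{for every }t.$$
*On the same event, $R\le2^{d+4}\beta\sqrt{\ln(1+dM)}\,(1+\ln M)\,\Psi(N)$.*

The bound needs no separation between candidate curves. It also discards exactly $d-1$ periods. This matters because discarding one more can change $\Psi$ by a power of $M$.

A matching lower bound requires a parameter at which the best price is in doubt. Write $|u|_{\mathcal P}=\max_p|\varphi(p)\cdot u|$.

**Assumption 1.** The set $\mathcal P$ has $n$ prices, whose features span $\mathbb R^d$. There are $\kappa\in(0,1]$ and $\theta^\circ\in\Theta$ such that:

1. $\theta^\circ+u\in\Theta$ whenever $|u|_{\mathcal P}\le\kappa$.
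2. If $u$ is orthogonal to some feature vector, then two prices $p,p'$ that are optimal at $\theta^\circ$ satisfy $\big(p\varphi(p)-p'\varphi(p')\big)\cdot u\ge\kappa|u|_{\mathcal P}$.

For example, suppose that $\mu_0=0$, and that some interior $\theta^\circ$ has positive demand at all prices and $d$ optimal prices with linearly independent features. Only multiples of $\theta^\circ$ change these $d$ revenues equally, and no nonzero multiple is orthogonal to a feature vector. Compactness then gives some $\kappa>0$. This includes linear demand near a tie between two prices, and unrestricted demand on finitely many prices.

**Theorem 2.** *Under Assumption 1, let $\delta_n=n^{-2d}/3$. For every pattern $N$ and every $\delta\le\delta_n$,*
$$V_\delta(N)\ge\tfrac12\kappa^2\Psi(N),\qquad V(N)\ge\tfrac12\delta_n\kappa^2\Psi(N).$$

Taking $\delta=1/M$ in Theorem 1 gives the following consequence.

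**Corollary 1.** *In any fixed model satisfying Assumption 1, $V(N)$ equals $\Psi(N)$ up to a factor $O(\ln^2 2M)$, uniformly over patterns. Moreover, $\rho^0(M)=O(\ln^2 2M)$.*

## 4. The Value of a Forecast

The constant in Corollary 1 depends on the price set and on $d$. We show in §4.1 that a forecast becomes valuable as prices become finer, and in §4.2 that it becomes valuable as parameters are added.

### 4.1. Linear Demand: Coarse vs Fine Prices

**Assumption 2.** Demand is $\mu(p;\theta)=a-bp$ with $\theta=(a,b)$, and $\Theta$ is convex with nonempty interior. Every $\theta\in\Theta$ has $b>0$, positive demand on $[\underline p,\bar p]$, and unconstrained optimal price $q(\theta)=a/(2b)\in(\underline p,\bar p)$. The price set is the ladder $\{\underline p,\underline p+h,\dots,\bar p\}$, or the whole interval when $h=0$.

We take $h\le h_0$, where $h_0>0$ depends only on $\Theta$ and the interval. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ also depend only on these. In particular, they do not depend on $h$, $M$ or $N$.

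Let $\omega(J)=1/J+h/\sqrt J$. This is the order of the worst-case gap when $\theta^0$ is known to accuracy $J^{-1/2}$. Define
$$\Phi_h(N)=\max_{t\le T}\left[S_t\,\omega(W_t)+\min\left\{\sqrt{S_t}+(hS_t)^{2/3},\ \frac{S_t}{\sqrt{W_t}}\right\}\right].$$

**Theorem 3 (Minimax Regret of Every Pattern).** *Under Assumption 2, every pattern satisfies*
$$\Phi_h(N)\lesssim V(N)\lesssim\ln^2(2M)\,\Phi_h(N).$$

The first term of $\Phi_h$ is the loss that would remain if experiments were free. The second is the cheaper of two options: experimenting at distant prices, or learning only from plausible prices.

The upper bound is attained by the next policy. It takes a budget function $B:(0,\infty)\to(0,\infty)$ with $B(x)$ nondecreasing and $B(x)/x$ nonincreasing. It posts prices on a high side or a low side, and a side's *load* is the traffic it has received so far.

> **Algorithm 2: Bracketing.** Use the DAS with $\delta=1/M$. In each period $t$:
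> 1. If one price is optimal for all $\theta\in\mathcal A_t$, post it and skip the remaining steps.
> 2. Write $q(\mathcal A_t)=[q_-,q_+]$ and $e_t=q_+-q_-$. Select the side with the smaller load $L$, and set $\eta_t=\min\{1,\sqrt{B(L+N_t)/(L+N_t)}\}$.
> 3. On the high side, post the lowest price that is at least $\min\{q_++e_t+\eta_t,\bar p\}$. On the low side, post the highest price that is at most $\max\{q_--e_t-\eta_t,\underline p\}$.

Theorem 3 uses the constant budget $B=\Phi_h(N)$. Thus one period of notice and one number capture the value of the entire forecast, up to logarithms.

**Theorem 4 (Value of a Forecast).** *Under Assumption 2, let $\bar\rho=\min\{1/h,M^{1/4}\}$, with $1/0=\infty$. Up to a factor $O(\ln^3 2M)$ in either direction,*
$$\rho^0(M)=\bar\rho,\qquad \rho^1(M)=\min\left\{\bar\rho,\ \sqrt{\bar\rho}+(hM)^{1/9}\right\}.$$
*Algorithm 1 attains the first ratio.*

Table 1 gives the resulting exponents. The ratio with notice is not monotone in the ladder step.

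**Table 1.** Exponent of $M$ in each competitive ratio when $h=M^{-x}$.

| Range of $x$ | Blind | With notice |
|---|---|---|
| $0<x\le1/10$ | $x$ | $x$ |
| $1/10\le x\le2/11$ | $x$ | $(1-x)/9$ |
| $2/11\le x\le1/4$ | $x$ | $x/2$ |
| $x\ge1/4$, or continuous prices | $1/4$ | $1/8$ |

To interpret the last row, consider $\sqrt M$ single-customer periods followed by a surge. An informed seller experiments throughout the quiet spell and loses about $\sqrt M$. A blind seller must be ready for the surge in every period, so it can afford little experimentation. A seller with notice can experiment safely, but does not know whether a surge will ever repay the cost.

### 4.2. Rich Demand Models: Known vs Unknown Season Length

In Theorem 1, an exponential factor might appear to be an artifact of the greedy rule in Algorithm 1. Under value at risk, it is unavoidable.

**Theorem 5 (Each Parameter Can Double the Value of a Forecast).** *There is an absolute constant $C$ with the following property. For every $d\ge2$, there are a model satisfying Assumption 1 with $\kappa=1/(8d^2)$, a level $\delta\le\delta_n$, and a cap $M$ with $\ln(M/\delta)\le d^C$, such that*
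$$2^dd^{-C}\le\rho^1_\delta(M)\le\rho^0_\delta(M)\le2^dd^C.$$
*The lower bound holds even if the seller is shown a sequence of period sizes in advance and is told that the pattern is a prefix of it.*

By Theorems 1 and 2, the ratio is at most $2^d$ times a polynomial in $d$, $1/\kappa$ and $\ln(M/\delta)$, in every model satisfying Assumption 1 and for every $\delta\le\delta_n$. The base 2 is therefore exact.

In the construction, any busy period could be the last, so it must be priced nearly optimally. The nearly optimal prices are arranged so that each such choice doubles the effect of an early estimation error. An informed seller avoids this by sacrificing the earlier periods.

## 5. Conclusion

With sticky prices, what a seller can learn is determined by the traffic outside its busiest few periods. On a fixed ladder, an ambiguity-set policy adapts to every arrival pattern at a logarithmic cost. This adaptation has sharp limits: its cost grows to $M^{1/4}$ as prices become continuous, and to $2^d$ as parameters are added.

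Our bounds do not determine the logarithmic factors. Theorem 5 uses a purpose-built model and a very small risk level, and the corresponding dependence on $d$ for expected regret remains open.

---

# Electronic Companion

## EC.1. Proofs

We repeatedly use the following bound, which holds for $x_t\ge0$ because $\sum_tN_t/S_t\le1+\ln M$:
$$\sum_tN_tx_t\le(1+\ln M)\max_tS_tx_t. \tag{1}$$

**Lemma EC.1** (Abbasi-Yadkori et al. 2011, Theorem 2). *Under any policy, with probability at least $1-\delta$,*
$$\|\hat\theta_t-\theta^0\|_{G_t}\le1+\sqrt{2\ln(1/\delta)+\ln\det G_t}\qquad\text{for all }t.$$

We call this the *good event*. Since $\operatorname{tr}G_t\le d+d^2M$, we have $\ln\det G_t\le d\ln(1+dM)$. Hence, on the good event,
$$\theta^0\in\mathcal A_t\quad\text{and}\quad\|\theta-\theta^0\|_{G_t}\le2\beta\quad\text{for all }t\text{ and all }\theta\in\mathcal A_t. \tag{2}$$

The next lemma is a standard Gaussian change of measure. Write $z_\theta(E)=\sqrt{2\ln(1/\mathbb P_\theta(E))}$.

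**Lemma EC.2.** *Let $E$ be an event determined by $p_1,\dots,p_t$. Suppose that $Q=\sum_{s<t}N_s\big(\mu(p_s;\theta)-\mu(p_s;\theta')\big)^2$ is at most $1$ on $E$. Then $z_{\theta'}(E)\le z_\theta(E)+1$.*

**Proof of Lemma EC.2.** Let $\Lambda=d\mathbb P_\theta/d\mathbb P_{\theta'}$ on the history through the choice of $p_t$. For $\alpha>1$, the Gaussian exponential martingale gives $\mathbb E_{\theta'}[\Lambda^\alpha e^{-\alpha(\alpha-1)Q/2}]=1$. By Hölder's inequality,
$$\mathbb P_\theta(E)\le\mathbb P_{\theta'}(E)^{1-1/\alpha}e^{(\alpha-1)/2}.$$
The two laws are equivalent, so we may assume $1<z_{\theta'}(E)<\infty$. Taking $\alpha=z_{\theta'}(E)$ gives $z_\theta(E)^2\ge(z_{\theta'}(E)-1)^2$. ∎

**Proof of Theorem 1.** Work on the good event, and let $w_t=\|\varphi(p_t)\|_{G_t^{-1}}$. The sets $\mathcal P_t$ decrease and the matrices $G_t$ increase, so $w_t$ is nonincreasing.

The price $p_t$ is optimal for some $\theta\in\mathcal A_t$, and a truly optimal price belongs to $\mathcal P_t$. By (2), the revenues under $\theta$ and $\theta^0$ differ by at most $2\beta w_t$ at each of these two prices. Thus
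$$\Delta(p_t;\theta^0)\le4\beta w_t. \tag{3}$$
Fix $t$ with $w:=w_t>0$. Call a period $s<t$ *heavy* if $N_sw^2\ge4^{d+1}$, and *light* otherwise.

*Part (1): At most $d-1$ periods are heavy.* Suppose that $s_1<\dots<s_d$ are heavy. Put $s_{d+1}=t$, $x_i=\varphi(p_{s_i})$ and $\|\cdot\|_i=\|\cdot\|_{G_{s_i}^{-1}}$. Then:

- $\|x_i\|_i=w_{s_i}\ge w$.
- For $j>i$, we have $\|x_j\|_i\le\|x_i\|_i$, because $p_{s_j}\in\mathcal P_{s_i}$.
- For $j<i$, we have $\|x_j\|_i\le N_{s_j}^{-1/2}\le2^{-d-1}w$, because $G_{s_i}\succeq N_{s_j}x_jx_j^\top$.

These $d+1$ vectors satisfy a relation $\sum_ic_ix_i=0$ with $\sum_i|c_i|=1$. The triangle inequality in the norm $\|\cdot\|_i$ gives
$$|c_i|\le\sum_{j>i}|c_j|+2^{-d-1}.$$
The tails $\tau_i=\sum_{j\ge i}|c_j|$ therefore obey $\tau_i\le2\tau_{i+1}+2^{-d-1}$, with $\tau_{d+2}=0$. Hence $1=\tau_1\le(2^{d+1}-1)2^{-d-1}$, a contradiction.

*Part (2): Light periods carry little traffic.* By concavity, $\ln(1+x)\ge d\,x/4^{d+1}$ on $[0,4^{d+1}]$. The determinant formula for rank-one updates gives
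$$\frac{d\,w^2}{4^{d+1}}\sum_{s\text{ light}}N_s\le\sum_{s<t}\ln(1+N_sw_s^2)=\ln\det G_t\le d\ln(1+dM).$$
By Part (1), $W_t\le1+\sum_{s\text{ light}}N_s$. Since $w\le d$, we obtain
$$w^2W_t\le d^2+4^{d+1}\ln(1+dM)\le4^{d+2}\ln(1+dM).$$
The theorem follows from (3) and (1). ∎

**Proof of Theorem 2.** Fix an informed policy and a period $t$. Consider the at most $d-1$ periods deleted in the definition of $W_t$. Under $\theta^\circ$, some assignment of prices to these periods has probability at least $n^{1-d}$.

Choose $u\ne0$ orthogonal to the features of these prices. If $t=1$, choose it orthogonal to any one feature vector. Scale it so that $|u|_{\mathcal P}=\kappa/\sqrt{W_t}$. Then $\theta^\circ\pm u\in\Theta$. With $p,p'$ from Assumption 1, every price $p''$ satisfies
$$\Delta(p'';\theta^\circ+u)+\Delta(p'';\theta^\circ-u)\ge r(p;\theta^\circ+u)+r(p';\theta^\circ-u)-2r(p'';\theta^\circ)\ge\frac{\kappa^2}{\sqrt{W_t}}. \tag{4}$$
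Thus every sequence $p_1,\dots,p_t$ has regret at least $x=\kappa^2S_t/(2\sqrt{W_t})$ under one of the two parameters.

It follows that there are $\theta'\in\{\theta^\circ\pm u\}$ and an event $E$, determined by $p_1,\dots,p_t$, with $\mathbb P_{\theta^\circ}(E)\ge n^{1-d}/2$, on which the assignment occurs and the regret under $\theta'$ is at least $x$.

On $E$, the sum $Q$ in Lemma EC.2 is at most $(W_t-1)\kappa^2/W_t\le1$. Since $(z+1)^2\le2z^2+2$, the lemma gives
$$\mathbb P_{\theta'}(E)\ge\mathbb P_{\theta^\circ}(E)^2/e\ge n^{2-2d}/(4e)>\delta_n.$$
Maximizing over $t$ proves both bounds. ∎

The next two lemmas are under Assumption 2, where
$$\Delta(p;\theta)=b\big[(p-q(\theta))^2-\operatorname{dist}(q(\theta),\mathcal P)^2\big]\quad\text{and}\quad\operatorname{dist}(q(\theta),\mathcal P)\le h/2. \tag{5}$$

**Lemma EC.3.** *Let $J_t=\min\{W_t,\ B(W_t)+h^2W_t\}$. The expected regret of Algorithm 2 is*
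$$\lesssim\ln^2(2M)\Big[B(S_T)+\max_tS_t\,\omega(J_t)\Big].$$

**Proof of Lemma EC.3.** Failure of the good event contributes at most $1$, so assume (2). Once Step 1 posts a price, it does so in all later periods, with zero gap. Consider an earlier period $t$, on the high side by symmetry, and let $q^0=q(\theta^0)$. If $h>0$, then $[q_-,q_+]$ contains a midpoint $m$ between adjacent prices, since otherwise Step 1 would apply.

*Part (1): Distance and gap.* Since $\bar p-q^0\gtrsim1$, we have $p_t-q^0\gtrsim e_t+\eta_t$. If $h>0$, we also have $p_t\ge m+h/2$, so $p_t-q^0\ge h/2-e_t$. Together these give
$$p_t-q^0\gtrsim\eta_t+h. \tag{6}$$
If $2e_t+\eta_t\le h/2$, then $p_t=m+h/2$ and one of $m\pm h/2$ is optimal. The gap is then $\lesssim h|q^0-m|\le he_t$. Otherwise, $p_t-q^0\le2e_t+\eta_t+h\lesssim e_t+\eta_t$. In both cases,
$$\Delta(p_t;\theta^0)\lesssim e_t^2+he_t+\eta_t^2. \tag{7}$$

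*Part (2): Accuracy.* We claim that $e_t^2\lesssim\beta^2/J_t$. This is immediate when $W_t=1$, so let $W_t\ge2$.

The two loads differ by at most the largest past period. Each load $L$ is therefore at least $(W_t-1)/2\ge W_t/4$. The two monotonicity properties of $B$ give, on each side,
$$\sum_{s<t\text{ on that side}}N_s(\eta_s^2+h^2)\ge\min\{L,B(L)\}+h^2L\ge J_t/4. \tag{8}$$
For $\theta\in\mathcal A_t$, the function $f=\mu(\cdot;\theta)-\mu(\cdot;\theta^0)$ is affine, with a constant slope $f'$. On one of the two sides of $q^0$,
$$|f(p)|=|f(q^0)|+|f'|\,|p-q^0|\gtrsim\|\theta-\theta^0\|_2\,|p-q^0|.$$
By (2), $\sum_{s<t}N_sf(p_s)^2\le4\beta^2$. Hence (6) and (8) give $\|\theta-\theta^0\|_2^2\lesssim\beta^2/J_t$. The claim follows because $q$ is Lipschitz on $\Theta$.

*Part (3): Summation.* On each side, $\sum_tN_t\eta_t^2\le B(S_T)(1+\ln M)$. Now sum (7), using Part (2), inequality (1) and $\beta^2\lesssim\ln2M$. ∎

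**Lemma EC.4.** *Fix a pattern, an informed policy and a period $t$. Suppose that $v\ge\sqrt{W_t}$, and that the expected regret before period $t$ is at most $v$ for every $\theta\in\Theta$. Let $J=\min\{W_t,\ v+h^2W_t\}$. Then the worst-case expected regret through period $t$ is $\gtrsim S_t\,\omega(J)$.*

**Proof of Lemma EC.4.** For $h\le h_0$, we can choose $\theta^\circ$ at distance $\gtrsim1$ from the boundary of $\Theta$ so that $q^\circ=q(\theta^\circ)$ is a midpoint between adjacent prices. For $h=0$, any fixed interior point will do.

Write $W=W_t$, $\sigma=\sqrt{J/W}\le1$ and $\varepsilon=c_0/\sqrt J$. Then $h\le\sigma$. Also $\varepsilon\le c_0\sigma$, because $J\ge\sqrt W$. Draw $\xi\sim\mathcal N(0,I_2)$ and define $\theta$ by
$$\mu(p;\theta)=\mu(p;\theta^\circ)+\varepsilon\big(\sigma\xi_1+(p-q^\circ)\xi_2\big).$$
Let $\mathcal K=\{\|\xi\|_2\le K\}$. We will choose the constant $K$ large and then $c_0$ small. In particular, on $\mathcal K$ we will have $\theta\in\Theta$ and $|q(\theta)-q^\circ|\le\sigma$. Computing marginal revenue at $q^\circ$ gives
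$$q(\theta)-q^\circ=\frac{\varepsilon Z}{2b},\qquad\text{where }Z=\sigma\xi_1+q^\circ\xi_2. \tag{9}$$

Call a largest period before $t$ the *peak* if its size exceeds $W$, and denote its price by $p_*$. Call all other periods before $t$ *ordinary*. Their total traffic is at most $2W$.

*Part (1): Low regret limits price dispersion.* On $\mathcal K$, (5) gives $(p-q^\circ)^2\lesssim\Delta(p;\theta)+\sigma^2$. If $\sigma<1$, then $v\le J=\sigma^2W$. It follows that
$$\mathbb E_\theta\sum_{s\text{ ordinary}}N_s(p_s-q^\circ)^2\lesssim J,\qquad\mathbb E_\theta(p_*-q^\circ)^2\lesssim\sigma^2. \tag{10}$$
Both bounds are trivial if $\sigma=1$. By Markov's inequality, $\mathbb P_\theta(|p_*-q^\circ|>C_1\sigma)\le1/8$ on $\mathcal K$, where $C_1$ does not depend on $K$ or $c_0$.

*Part (2): Ordinary periods reveal little.* Let $\mathbb P$ be the joint law of $\xi$ and the history through the choice of $p_t$. Let $\mathbb Q$ be the same law, except that ordinary periods generate demand from $\theta^\circ$.

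Given any $\xi$ in $\mathcal K$, the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is
$$\frac{\varepsilon^2}{2}\,\mathbb E_\theta\sum_{s\text{ ordinary}}N_s\big(\sigma\xi_1+(p_s-q^\circ)\xi_2\big)^2\lesssim K^2c_0^2,$$
by (10). By Pinsker's inequality, every event $F$ satisfies
$$\mathbb Q(F)\le\mathbb P(F\cap\mathcal K)+\chi,\qquad\text{where }\chi=\mathbb P(\mathcal K^c)+O(Kc_0). \tag{11}$$
We can make $\chi$ as small a constant as we wish. Require $\chi\le1/8$.

*Part (3): The peak does not reveal the optimal price.* Under $\mathbb Q$, condition on the policy's random seed, all noise variables, and the exact mean demand at the peak. This determines $p_1,\dots,p_t$.

The price $p_*$ depends only on the seed and the noise, so the conditioning reveals one linear function of $\xi$. Thus $Z$ is conditionally normal, with variance
$$\frac{\sigma^2(2q^\circ-p_*)^2}{\sigma^2+(p_*-q^\circ)^2}.$$
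Positive demand gives $2q^\circ-p_*\gtrsim1$. By Part (1) and (11), the variance is $\gtrsim1$ with $\mathbb Q$-probability at least $3/4$. If there is no peak, the variance is at least $(q^\circ)^2$. Since $\mathbb EZ^2\le2$, the conditional mean lies in $[-4,4]$ with probability at least $7/8$.

Consequently, for each $s\le t$, the event
$$F_s=\{|Z|\ge1,\ Z(p_s-q^\circ)\le0\}$$
has $\mathbb Q(F_s)\ge c_1>0$, where $c_1$ does not depend on $K$ or $c_0$. Requiring also $\chi\le c_1/2$ gives $\mathbb P(F_s\cap\mathcal K)\ge c_1/2$.

On $F_s\cap\mathcal K$, the price $p_s$ and the optimum $q(\theta)$ lie on opposite sides of $q^\circ$. Hence $|p_s-q(\theta)|\ge h/2+|q(\theta)-q^\circ|$. By (5) and (9),
$$\Delta(p_s;\theta)\gtrsim\varepsilon^2+h\varepsilon\gtrsim\omega(J).$$
Multiply by $N_s$, sum over $s\le t$, and average over $\xi$ in $\mathcal K$. ∎

**Proof of Theorem 3.** Fix $t$, and abbreviate $S=S_t$, $W=W_t$ and $\Phi=\Phi_h(N)$. Since $W\le S$, we have $\Phi\ge\sqrt S$.

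*Part (1): Upper bound.* Apply Lemma EC.3 with $B=\Phi$. We have
$$S\omega(J_t)\le S\omega(W)+\frac S\Phi+\min\left\{\frac{hS}{\sqrt\Phi},\ \frac S{\sqrt W}\right\}.$$
The first two terms are each at most $\Phi$. So is the third, because $\Phi\ge(hS)^{2/3}$ or $\Phi\ge S/\sqrt W$.

*Part (2): Lower bound.* Let $U$ be the worst-case expected regret of any informed policy. Lemma EC.4 with $v=U+\sqrt W$ gives
$$U\gtrsim S\omega(W)\quad\text{and}\quad U\gtrsim S\omega\big(U+\sqrt W+h^2W\big).$$
If $U$ is the largest of the three summands, the second inequality gives $U\gtrsim\sqrt S+(hS)^{2/3}$. If either other summand is largest, it gives $U\gtrsim S/\sqrt W$. Maximizing over $t$ completes the proof. ∎

**Proof of Theorem 4.** We keep the abbreviations above. For every $t$, we have $S/\sqrt W\le\Phi/h$, and also
$$\frac S{\sqrt W}=\Big(\frac SW\Big)^{1/2}\big(\sqrt S\big)^{1/2}S^{1/4}\le\Phi M^{1/4}.$$
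Thus
$$\Psi(N)\le\bar\rho\,\Phi_h(N). \tag{12}$$

*Part (1): Upper bounds.* Theorem 1 with $\delta=1/M$, Theorem 3 and (12) show that Algorithm 1 has ratio $\lesssim\bar\rho\ln^2(2M)$. This bounds both $\rho^0$ and $\rho^1$.

With notice, the seller can instead run Algorithm 2 with $B(x)=\lambda\sqrt x$, where $\lambda=\sqrt{\bar\rho}+(hM)^{1/9}$. Then $B(S_T)\le\lambda\Phi$, and
$$S\omega(J_t)\le S\omega(W)+\frac S{\lambda\sqrt W}+\min\left\{\frac S{\sqrt W},\ \frac{hS}{\lambda^{1/2}W^{1/4}}\right\}.$$
The first term is at most $\Phi$. The second is at most $\bar\rho\Phi/\lambda\le\lambda\Phi$, by (12). The third is at most $\Phi$ if $S/\sqrt W\le\Phi$. Otherwise $\Phi\ge(hS)^{2/3}$, and
$$\frac{hS}{W^{1/4}}=\Big(\frac{hS}{\sqrt W}\Big)^{1/2}(hS)^{1/3}(hS)^{1/6}\le\Phi\lambda^{3/2},$$
so the third term is at most $\lambda\Phi$. Lemma EC.3 and Theorem 3 give a ratio $\lesssim\lambda\ln^2(2M)$.

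*Part (2): Lower bound for blind policies.* Write $1^s$ for $s$ periods with one customer each. The definition of $\Phi_h$ gives
$$\Phi_h(1^w)\asymp\sqrt w,\qquad\Phi_h(1^s,M-s)\lesssim M\omega(s+1)+\sqrt M+(hM)^{2/3}. \tag{13}$$
Take $w=\lfloor\sqrt M\rfloor$ and $0\le s<w$. Then $M\omega(s+1)\ge\sqrt M+hM^{3/4}$. Since $(hM)^{2/3}=(hM^{3/4})^{2/3}(\sqrt M)^{1/3}$, the second bound in (13) is $\lesssim M\omega(s+1)$.

Let a blind policy have ratio $\rho$. Its price in period $s+1$ has the same law on $(1^s,M-s)$ as on $1^w$. Its guarantee on the first pattern implies, for every $\theta$,
$$\mathbb E_\theta\Delta(p_{s+1};\theta)\lesssim\rho\ln^2(2M)\,\omega(s+1).$$
Summing over $s$ and applying Theorem 3 to $1^w$ yields
$$\sqrt w\lesssim\rho\ln^2(2M)\big(\ln2M+h\sqrt w\big).$$
Hence $\rho\gtrsim\bar\rho/\ln^3(2M)$.

*Part (3): Lower bound with notice.* Take $w=\lceil\sqrt M+(hM)^{2/3}\rceil$, so that $M/w^{3/2}\asymp\bar\rho$. We may assume $w<M$, since otherwise $M$ is bounded and every ratio is at least $1$.

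Let a policy with notice have ratio $\rho$, and put $\rho'=C\rho\ln^2(2M)$ for a large constant $C$. By (13), its regret is at most $\rho'\sqrt w$ on $1^w$, and at most $\rho'w$ on $(1^w,M-w)$. It acts identically in the first $w$ periods of these two patterns. Lemma EC.4, with $t=w+1$ and $v=\rho'\sqrt w$, gives
$$\rho'w\gtrsim M\,\omega\big(\rho'\sqrt w+h^2w\big).$$
If $h^2w\ge\rho'\sqrt w$, this implies $\rho'\gtrsim M/w^{3/2}\asymp\bar\rho$. Otherwise, the two terms of $\omega$ give
$$(\rho')^2\gtrsim\bar\rho\quad\text{and}\quad(\rho')^{3/2}\gtrsim hM/w^{5/4}.$$
When $h\ge M^{-1/4}$, we have $w\asymp(hM)^{2/3}$, and the last inequality gives $\rho'\gtrsim(hM)^{1/9}$. When $h<M^{-1/4}$, we have $(hM)^{1/9}\le\sqrt{\bar\rho}$. In all cases, $\rho'\gtrsim\min\{\bar\rho,\sqrt{\bar\rho}+(hM)^{1/9}\}$. ∎

**Proof of Theorem 5.** Notation introduced here is local to this proof, and $\|\cdot\|$ denotes the maximum norm. Set
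$$\eta=\frac1{4d^2},\qquad\varepsilon=\frac{\eta^2}{100},\qquad K=2d\Big(\frac5{\varepsilon^2}\Big)^d,\qquad\gamma_0=\frac{\varepsilon^4}{8K^2},\qquad A=\Big(\frac6\varepsilon\Big)^d.$$
A number $\gamma\le\gamma_0$ will be fixed in Part (2).

*Part (1): A recursive family of points.* For $m=1,\dots,d$, we define a finite set $Y_m$ of labeled points in $\mathbb R^m$, each with a penalty $g$. Let $Y_1=\{-1,1\}$, with zero penalties.

For $m\ge2$, a *cell* is specified by an axis $i\le m$, a sign $\varsigma$, and a center $c\in(\varepsilon^2\mathbb Z)^{m-1}$ with $\|c\|\le1+i\eta+3\varepsilon$. There are at most $K$ cells. Give the cells with axis $i$ heights $\ell\in[1+i\eta,\ 1+i\eta+\varepsilon^2/2]$, any two of which differ by at least $\varepsilon^2/(2K)$. A cell consists of the points
$$y_i=\varsigma\ell,\qquad y_{-i}=c+\varepsilon y'\qquad(y'\in Y_{m-1}),$$
with penalties $g(y)=\ell^2/2+\gamma g(y')$. Let $Y_m$ be the disjoint union of the cells. To $Y_d$ we also add the points $\pm e_1,\dots,\pm e_d$, with height $1$ and penalty $1/2$.

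By induction, all penalties lie in $[0,1]$, and a point of height $\ell$ satisfies
$$1\le\|y\|\le\ell+5\varepsilon\le1+\frac1{3d}.$$
The number $n=|Y_d|$ does not depend on $\gamma$, and $\ln n=O(d^2\ln d)$. We need two properties.

*Selection: a linear function isolates each cell.* For a cell with axis $i$, sign $\varsigma$ and height $\ell$, put $\psi(y)=\ell\varsigma y_i$. Then
$$\psi-g=\frac{\ell^2}2-\gamma g(y')\ \text{ on the cell},\qquad\psi-g\le\frac{\ell^2}2-\gamma_0\ \text{ elsewhere in }Y_m. \tag{14}$$
Indeed, in another cell with the same axis and height $\ell'$,
$$\psi-g\le\ell\ell'-\frac{\ell'^2}2=\frac{\ell^2}2-\frac{(\ell-\ell')^2}2\le\frac{\ell^2}2-\gamma_0.$$
Every remaining point has a height $\ell'$ with $|\ell-\ell'|\ge\eta/2$. For such a point,
$$\psi-g\le\ell(\ell'+5\varepsilon)-\frac{\ell'^2}2\le\frac{\ell^2}2-\frac{\eta^2}8+10\varepsilon=\frac{\ell^2}2-\frac{\eta^2}{40}.$$

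*Reflection: a ray through a point near the origin passes near the center of a cell.* Let $m\ge2$, $\|o\|\le\varepsilon$ and $x\in Y_m$. Let $i$ index a coordinate of $o-x$ of largest absolute value, and let $\varsigma$ be its sign. Then some cell with this axis and sign, and some $\lambda\in[1-1/d,2]$, satisfy
$$o'_i=\varsigma\ell\quad\text{and}\quad\|o'_{-i}-c\|\le\varepsilon^2,\qquad\text{where }o'=o+\lambda(o-x). \tag{15}$$
To see this, follow the ray until its $i$th coordinate is $\varsigma(1+i\eta)$. The other coordinates then have absolute value at most $1+i\eta+2\varepsilon$, so they are within $\varepsilon^2/2$ of an allowed center $c$. Continuing to that cell's height moves them by at most $\varepsilon^2/2$. Finally, $\lambda=(\ell-\varsigma o_i)/\|o-x\|$ lies in the stated interval.

For $m=1$, the other point of $Y_1$ likewise equals $o+\lambda(o-x)$ with $\lambda\in[1-1/d,2]$.

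*Part (2): The model and the arrivals.* Set
$$\zeta=1+\sqrt{2\ln2n},\qquad\delta=e^{-(d+1)^2\zeta^2},\qquad H=1+4d\sqrt{2\ln(2d/\delta)},$$
$$\Gamma=20d^22^dHA,\qquad\gamma=\gamma_0/\Gamma.$$
Assign distinct prices $p_y\in[1/2,1]$ to the points $y\in Y_d$, and identify each price with its point. Let $\Theta$ be the Euclidean unit ball, and define
$$r(p_y;\theta)=\frac12+\frac{f(y;\theta)}{8d},\qquad f(y;\theta)=y\cdot\theta-\gamma g(y).$$
We call $f$ the *score*. The features are $\varphi(p_y)=y/(8dp_y)$, so
$$|\varphi(p_y)\cdot u|\le\frac{|y\cdot u|}{4d},\qquad\frac{\|u\|}{8d}\le|u|_{\mathcal P}\le\frac{\|u\|}2.$$
At $\theta^\circ=0$, the optimal points are $\pm e_1,\dots,\pm e_d$. Hence Assumption 1 holds with $\kappa=1/(8d^2)$.

The arrival sequence has $d+1$ *peaks*. For $2\le k\le d$, peak $k$ is immediately preceded by $d$ *quiet* periods, each with $m_k=\lfloor(dA\gamma^k)^{-2}\rfloor$ customers. There are no other periods. Peak 1 has $L_1=L=\lceil4d^2A^2m_d\rceil$ customers. The size $L_k$ of each later peak is $L$ times all the traffic before it.

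Let $M$ be the total traffic, let $N^{(k)}$ be the prefix ending at peak $k$, and put $m_{d+1}=L$. Then $\delta\le\delta_n$, and both $\ln(M/\delta)$ and $H$ are at most polynomial in $d$. The upper bound now follows from Theorems 1 and 2.

*Part (3): A competitive policy must price every peak well.* For $2\le k\le d$, an informed seller facing $N^{(k)}$ can post $e_1,\dots,e_d$ in the last $d$ quiet periods. For $k=d+1$, it can post them in the first $d$ peaks. With probability at least $1-\delta$, it estimates each coordinate of $\theta$ within $8d\sqrt{2\ln(2d/\delta)/m_k}$.

Posting the estimated best price at peak $k$ then has gap at most $(H-1)/\sqrt{m_k}$. The earlier traffic is $L_k/L\le L_k/\sqrt{m_k}$. Thus
$$V_\delta(N^{(k)})\le HL_k/\sqrt{m_k}.$$
Now consider a policy that knows the sequence but not where it ends. Suppose that its ratio on all these prefixes is at most $\rho$. We may assume $\rho\le2^d$. For every $\theta\in\Theta$ and $2\le k\le d+1$,
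$$\mathbb P_\theta\left(\text{the score gap at peak }k\text{ exceeds }\frac{8d\rho H}{\sqrt{m_k}}\right)\le\delta. \tag{16}$$

*Part (4): Steering the policy.* We construct points $x_1,x_2,\dots$ in $Y_d$. Let $E_k$ be the event that the first $k$ peaks are priced at $x_1,\dots,x_k$. At stage $k\le d$, we maintain the following objects.

- A subset $X_k\subseteq Y_d$ that is a translated copy of $\varepsilon^{k-1}Y_{d-k+1}$, lying in an axis-parallel affine subspace $F_k$ of dimension $d-k+1$. We write $\tilde y$ for the coordinates of $y\in F_k$ in this copy.
- A point $o_k\in F_k\cap\operatorname{span}(x_1,\dots,x_{k-1})$ with $\|\tilde o_k\|\le\varepsilon$.
- A linear projection $\Pi_k$ onto the direction space of $F_k$ that vanishes on $x_1,\dots,x_{k-1}$ and has operator norm at most $2^{k-1}$.
- A parameter $\theta_k$ with $z_{\theta_k}(E_{k-1})\le(k-1)\zeta$, and a number $c_k$, such that
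$$f(y;\theta_k)=c_k-\gamma^kg(\tilde y)\ \text{ on }X_k,\qquad f(y;\theta_k)\le c_k-\Gamma\gamma^k\ \text{ off }X_k. \tag{17}$$

Initially, $X_1=Y_d$, $o_1=\theta_1=0$, $\Pi_1=I$ and $c_1=0$.

By (17), points outside $X_k$ have score gap at least $(\Gamma-1)\gamma^k$ under $\theta_k$. For $k\ge2$, this exceeds the threshold in (16), because $m_k^{-1/2}\le2dA\gamma^k$. So peak $k$ is priced in $X_k$ with probability at least $1-\delta$, which is trivially true for $k=1$ as well. Since $\delta\le\mathbb P_{\theta_k}(E_{k-1})/2$, we can choose $x_k\in X_k$ with $\mathbb P_{\theta_k}(E_k)\ge\mathbb P_{\theta_k}(E_{k-1})/(2n)$. Hence
$$z_{\theta_k}(E_k)\le k\zeta-1. \tag{18}$$

Put $D_k=o_k-x_k$, let $i$ index a coordinate of $D_k$ of largest absolute value, and define
$$\Pi_{k+1}y=\Pi_ky-\frac{(\Pi_ky)_i}{(D_k)_i}D_k. \tag{19}$$
This projection vanishes on $x_1,\dots,x_k$ and has norm at most $2^k$.

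If $k<d$, apply (15) to $\tilde o_k$ and $\tilde x_k$. Let $X_{k+1}$ be the resulting cell, with sign $\varsigma$, height $\ell$ and multiplier $\lambda_k$. Set
$$o_{k+1}=(1+\lambda_k)o_k-\lambda_kx_k. \tag{20}$$
By (15), $o_{k+1}$ lies in $F_{k+1}$, and its coordinates in the new copy have norm at most $\varepsilon$.

Next, let $\theta_{k+1}=\theta_k+u_k$, where $u_k$ is defined by
$$y\cdot u_k=\gamma^k\varepsilon^{1-k}\ell\varsigma\,(\Pi_ky)_i\qquad(y\in\mathbb R^d).$$
We have $\|u_k\|_1\le A\gamma^k/2$. Thus $|y\cdot u_k|\le A\gamma^k$ on $Y_d$, and every $\theta_k$ has Euclidean norm at most $1/2$.

For $y\in F_k$, we have $\Pi_ky=y-o_k$, so $y\cdot u_k=\gamma^k(\psi(\tilde y)-\psi(\tilde o_k))$. Put
$$c_{k+1}=c_k+\gamma^k\big(\ell^2/2-\psi(\tilde o_k)\big)\ge c_k.$$
For points of $X_k$, property (17) at stage $k+1$ follows from (14) and $\gamma_0=\Gamma\gamma$. For other points, the new score is at most $c_k-(\Gamma-A)\gamma^k\le c_{k+1}-\Gamma\gamma^{k+1}$.

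On $E_k$, the shift $u_k$ leaves demand unchanged at peaks $1,\dots,k-1$. The quiet periods before peak $k$ contribute at most $d^2m_k(A\gamma^k)^2\le1$ to the sum $Q$. Lemma EC.2 and (18) give $z_{\theta_{k+1}}(E_k)\le k\zeta$. This completes the induction.

*Part (5): The error has doubled at every stage.* The set $X_d$ consists of $x_d$ and one other point $x'$. Both are optimal under $\theta_d$, by (17). The case $m=1$ of reflection shows that $x'=o_{d+1}$, where $o_{d+1}$ is given by (20) with some $\lambda_d\in[1-1/d,2]$.

The vectors $D_1,\dots,D_d$ form a triangular basis, so $x_1,\dots,x_d$ are also a basis. Define $\nu$ by $\nu\cdot x_1=1$ and $\nu\cdot x_k=0$ for $2\le k\le d$. By (20),
$$|\nu\cdot(x'-x_d)|=\lambda_1\prod_{k=2}^d(1+\lambda_k)\ge\frac12\Big(2-\frac1d\Big)^{d-1}\ge\frac{2^d}8. \tag{21}$$

We also need a bound on $\nu$. Since $\|D_k\|\ge\varepsilon^{k-1}/2$ and $\Pi_{d+1}=0$, equation (19) expresses any $y$ with $\|y\|\le1$ as $\sum_k\alpha_kD_k$, with $|\alpha_k|\le2(2/\varepsilon)^{k-1}$. By (20), $|\nu\cdot D_k|\le3^{k-1}$. Hence $\|\nu\|_1\le A$, and both parameters $\theta^\pm=\theta_d\pm\nu/\sqrt L$ belong to $\Theta$.

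Choose $x_{d+1}\in Y_d$ with $\mathbb P_{\theta_d}(E_{d+1})\ge\mathbb P_{\theta_d}(E_d)/n$. On $E_{d+1}$, consider the sum $Q$ for $\theta_d$ and either of $\theta^\pm$. Peak 1 contributes at most $1/2$, and peaks $2,\dots,d$ contribute nothing. The quiet periods contribute at most $d^2m_dA^2/L\le1/2$. Lemma EC.2 and (18) therefore give
$$\mathbb P_{\theta^\pm}(E_{d+1})\ge e^{-(d+1)^2\zeta^2/2}>\delta.$$

As in (4), the score gaps of $x_{d+1}$ under $\theta^+$ and $\theta^-$ sum to at least $|\nu\cdot(x'-x_d)|/\sqrt L$. By (21), one of them is at least $2^d/(16\sqrt L)$. Comparing with (16) for $k=d+1$ yields
$$\rho\ge\frac{2^d}{128\,dH}\ge2^dd^{-C}.\qquad∎$$
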